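# Partially Greedy Algorithms in Real Hilbert Space: Three Additional Atoms Can Prevent Convergence, One Cannot

Claude

*Autonomous unpublished manuscript*

A partially greedy algorithm selects atoms in a dictionary $\mathscr D$, and only asks that each do at least as well as every atom of a complete sub-dictionary $\mathscr D^*$. Gribonval obtained a divergent run by adding infinitely many atoms to an orthonormal basis. We work in a real separable Hilbert space. Suppose that best atoms exist in $\mathscr D^*$ and that $\mathscr D^*$ is not norming. For each starting vector which is not a multiple of an atom, we find three additional orthonormal atoms for which some run diverges. With one additional atom every run converges, whatever $\mathscr D^*$ is. When $\mathscr D$ is dominated by $\mathscr D^*$ through a concave modulus $\omega$, the condition $\int_0^1dt/\omega(t)=\infty$ also guarantees convergence, and it is sharp when $\mathscr D^*$ is an infinite orthonormal basis.

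*Key Words:* greedy algorithms; redundant dictionary; norming dictionary; products of projections; convergence.

## 1. INTRODUCTION

Let $\mathscr H$ be a real separable Hilbert space. A *dictionary* $\mathscr D$ is a set of unit vectors, called *atoms*, whose span is dense. Greedy algorithms expand a vector $R_1$ by removing one atom at a time:

$$R_{m+1}=R_m-\langle R_m,g_m\rangle g_m,\qquad g_m\in\mathscr D. \tag{1}$$

The pure greedy algorithm maximizes $|\langle R_m,g_m\rangle|$, and its convergence goes back to Jones [6]. The weak greedy algorithm [12] accepts a fraction $t_m$ of the supremum. The sequences $\{t_m\}$ that give convergence for all dictionaries were described by Livshits and Temlyakov [9] in the monotone case and by Temlyakov [13] in general. Novikov [10] recently put the criterion in closed form.

In a large dictionary the supremum may be out of reach. One can then compare $g_m$ only with the atoms of a smaller dictionary $\mathscr D^*\subset\mathscr D$, and require

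$$|\langle R_m,g_m\rangle|\geqslant\|R_m\|_*,\qquad\text{where}\quad\|x\|_*:=\sup_{g\in\mathscr D^*}|\langle x,g\rangle|. \tag{2}$$

Gribonval [3] called these algorithms *partially greedy* and disproved the conjecture that they always converge. In his example $\mathscr D^*$ is an orthonormal basis, and each step uses a new atom. These atoms tend to zero in $\ell^\infty$, so they span an infinite-dimensional space and are unbounded in $\ell^p$ for every $p<2$. He suggested that the structure of $\mathscr D^*$ and $\mathscr D$ might explain the good behaviour seen in practice. The criteria of [9, 10, 13] do not decide this for a given pair of dictionaries, because (2) prescribes no sequence $\{t_m\}$.

Two other lines of work are close to ours. The first concerns rates. DeVore and Temlyakov [2] showed that one atom added to an orthonormal basis can slow down the pure greedy algorithm. Borodin and Kopecká [1] proved that this algorithm converges exponentially for norming dictionaries, and arbitrarily slowly for the others. The second concerns unrestricted products of projections. Paszkiewicz [11], Kopecká and Müller [7], and Kopecká and Paszkiewicz [8] built divergent products of finitely many orthogonal projections, drawing on an example of Hundal [5]. We borrow their scheme of gluing almost lossless quarter turns, and their use of nested subspaces. Here, however, each step removes a single direction and must obey (2).

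We show that three additional atoms suffice for divergence. This holds for every non-norming $\mathscr D^*$ in which best atoms exist, and for any prescribed starting vector other than a multiple of an atom. We also prove convergence when only one atom is added, and when the additional atoms satisfy a sparsity condition.

Section 2 contains the statements, and Section 3 the construction. Section 4 treats one additional atom, and Section 5 treats sparse atoms.

## 2. PARTIALLY GREEDY SEQUENCES

Fix a dictionary $\mathscr D^*$. A *partially greedy sequence in* $\mathscr D\supset\mathscr D^*$ is a sequence $\{R_m\}_{m\geqslant1}$ satisfying (1) and (2) for all $m$. A step that satisfies (2) is *admissible*. With $\delta_m:=|\langle R_m,g_m\rangle|$ we have

$$\|R_m\|^2-\|R_{m+1}\|^2=\delta_m^2,\qquad\sum_m\delta_m^2\leqslant\|R_1\|^2. \tag{3}$$

Hence $\|R_m\|_*\to0$. Since $\mathscr D^*$ has dense span, $R_m\to0$ weakly. The sequence therefore converges in norm if and only if $\lambda:=\lim\|R_m\|$ is zero. If $\lambda>0$ we say that it *diverges*, and then all $\delta_m$ are positive.

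We call $\mathscr D^*$ *attaining* if the supremum defining $\|x\|_*$ is attained for every $x$. This means that the pure greedy algorithm in $\mathscr D^*$ is always defined. We call $\mathscr D^*$ *norming* if

$$\rho:=\inf_{\|x\|=1}\|x\|_*>0.$$

In infinite dimension, every orthonormal basis and every frame of unit vectors is attaining and not norming. Indeed, the coefficient map then takes values in $c_0$, which has no infinite-dimensional reflexive subspace.

**THEOREM 2.1.** *Let $\mathscr D^*$ be attaining and not norming, and let $f\in\mathscr H$ not be a scalar multiple of an atom of $\mathscr D^*$. There are a set $\mathscr E$ and a divergent partially greedy sequence in $\mathscr D^*\cup\mathscr E$ with $R_1=f$. The set $\mathscr E$ can be chosen of either of the following types:*

(a) *three orthonormal vectors;*

(b) *the unit circle of a two-dimensional subspace.*

The restriction on $f$ is necessary: if $f$ is a multiple of an atom of $\mathscr D^*$, then (2) forces $R_2=0$. Norming dictionaries must also be excluded, because (2) gives $\|R_{m+1}\|^2\leqslant(1-\rho^2)\|R_m\|^2$. This determines the attaining dictionaries for which the conjecture of [3] is true.

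**COROLLARY 2.1.** *For an attaining dictionary $\mathscr D^*$, the following are equivalent:*

(i) *all partially greedy sequences converge, in every $\mathscr D\supset\mathscr D^*$;*

(ii) *they all converge whenever $\mathscr D\setminus\mathscr D^*$ has at most three elements;*

(iii) *$\mathscr D^*$ is norming.*

Completing the three vectors in (a) to an orthonormal basis also gives divergence in a union of two orthonormal bases. The next result shows that the dimension in (b) cannot be lowered.

**THEOREM 2.2.** *For every dictionary $\mathscr D^*$ and every unit vector $h$, all partially greedy sequences in $\mathscr D^*\cup\{h\}$ converge to zero.*

Finally, let $\omega:[0,1]\to[0,1]$ be concave and nondecreasing, with $\omega(0)=0$ and $\omega(1)=1$. We say that $\mathscr D\supset\mathscr D^*$ is *$\omega$-dominated* if, for some constant $C$,

$$|\langle x,g\rangle|\leqslant C\,\omega(\|x\|_*)\qquad\text{for all }g\in\mathscr D,\ \|x\|\leqslant1. \tag{4}$$

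The relevant condition on $\omega$ is that of Osgood's uniqueness theorem for differential equations.

**THEOREM 2.3.** (a) *If $\int_0^1dt/\omega(t)=\infty$, then for every dictionary $\mathscr D^*$ and every $\omega$-dominated $\mathscr D$, all partially greedy sequences converge to zero.*

(b) *If the integral is finite and $\mathscr D^*$ is an infinite orthonormal basis, then some $\omega$-dominated $\mathscr D$ admits a divergent partially greedy sequence.*

## 3. A COUNTER-EXAMPLE WITH THREE ATOMS

We first ignore (2) and build a divergent product of projections in $\ell^2$. We then embed $\ell^2$ in $\mathscr H$ so that admissible steps imitate this product.

*Notation.* Let $e_1,e_2,\ldots$ be the canonical basis of $\ell^2$ or of a Euclidean space. The projection $Q_j$ sets the first $j$ coordinates to zero. The orthogonal projection onto $x^\perp$ is denoted by $P_x$. In particular $Q_0=P_0=I$.

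We use Halperin's theorem [4]: the powers of a finite product of orthogonal projections converge pointwise to the orthogonal projection onto the intersection of their ranges. In finite dimension this is convergence in norm.

We also use the quarter turn of [7, 8, 11]. Let $u,v$ be orthonormal, put $x_j=\cos\frac{j\pi}{2n}\,u+\sin\frac{j\pi}{2n}\,v$, and let $w_j\in\operatorname{span}(u,v)$ be a unit vector orthogonal to $x_j$. Then

$$P_{w_n}\cdots P_{w_1}u=\Big(\cos\frac{\pi}{2n}\Big)^nv\longrightarrow v\qquad(n\to\infty). \tag{5}$$

The first lemma replaces the $n$ vectors $w_j$ by two vectors.

**LEMMA 3.1.** *For every $\varepsilon>0$ there are an integer $d$, nonzero vectors $a,b\in\mathbb R^{d+2}$, and a finite product $\Pi$ with factors among $P_a,P_b,Q_0,\ldots,Q_d$, such that $u=e_{d+1}$ and $v=e_{d+2}$ satisfy*

$$\langle a,v\rangle=0,\qquad\|\Pi u-v\|<\varepsilon.$$

*Proof.* Identify $\operatorname{span}(u,v)$ with $\mathbb R^2$, and fix $n$ so that the vector in (5) is at distance less than $\varepsilon$ from $v$. For $0<\mu<1$, define symmetric $2\times2$ matrices by $M_{n+1}=I$ and

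$$M_jw_j=\mu^{n-j}w_j,\qquad M_jx_j=\mu^{n-j+1}x_j\qquad(1\leqslant j\leqslant n).$$

With $N_j=\lceil\mu^{j-n-1/2}\rceil$ we have

$$(1-\mu^{n-j})^{N_j}\leqslant e^{-1/\sqrt\mu},\qquad(1-\mu^{n-j+1})^{N_j}\geqslant1-2\sqrt\mu.$$

Thus $(I-M_j)^{N_j}\to P_{w_j}$ as $\mu\to0$. Fix $\mu$ so that

$$\|(I-M_n)^{N_n}\cdots(I-M_1)^{N_1}u-v\|<\varepsilon. \tag{6}$$

Since $M_j^{-1}\geqslant\mu^{j-n}I\geqslant M_{j+1}^{-1}$, we can put $C_j=(M_j^{-1}-M_{j+1}^{-1})^{1/2}$. Let $d=2n$, and define $G:\mathbb R^2\to\mathbb R^{d+2}$ and the two vectors by

$$Gc=(C_1c,\ldots,C_nc,c),\qquad a=G(1,0),\qquad b=G(0,1).$$

Both vectors are nonzero, and the last coordinate of $a$ vanishes.

The matrix $G_j=Q_{2j-2}G$ satisfies $G_j^TG_j=I+\sum_{i\geqslant j}C_i^2=M_j^{-1}$. Consequently

$$F_j=Q_{2j-2}-G_jM_jG_j^T$$

is the orthogonal projection onto $\{e_1,\ldots,e_{2j-2},a,b\}^\perp$. For $x\in\mathbb R^2$ we have $G_j^T(0,x)=x$, so

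$$Q_dF_j(0,x)=(0,(I-M_j)x).$$

By (6), the product $(Q_dF_n)^{N_n}\cdots(Q_dF_1)^{N_1}$ maps $u$ to a point at distance less than $\varepsilon$ from $v$. By Halperin's theorem, this remains true when each $F_j$ is replaced by a high enough power of $P_aP_bQ_{2j-2}$. ∎

We now glue these turns. In case (a), each turn uses two of the three atoms. The atom that played the role of $b$ in one turn is left out of the next.

**PROPOSITION 3.1.** *Let $0<\gamma<1$, and choose one of the types* (a), (b) *of Theorem* 2.1. *There are a set $\mathscr E\subset\ell^2$ of that type, a vector $h_0\in\mathscr E$ with $\langle e_1,h_0\rangle\geqslant\gamma$, positive integers $j_n\to\infty$, and vectors $\varphi_n\in\mathscr E\cup\{0\}$ such that the sequence*

$$y_0=P_{h_0}e_1,\qquad y_n=P_{\varphi_n}Q_{j_n}y_{n-1} \tag{7}$$

*satisfies $\inf_n\|y_n\|>0$.*

*Proof. Type* (a). For $k\geqslant1$, take $d_k,a_k,b_k,\Pi_k$ from Lemma 3.1 with $\varepsilon=2^{-k-2}$. Divide the canonical basis of $\ell^2$, in its natural order, as

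$$e_1,e_2,e_3;\quad B_1,u_1;\quad B_2,u_2;\quad\ldots,$$

where $B_k$ is a block of $d_k$ vectors and $u_k$ is a single vector. Let $s_k$ be the number of vectors preceding $B_k$, and put $Z_k=Q_{s_k}$.

Identify $\mathbb R^{d_k+2}$ with $\operatorname{span}(B_k,u_k,u_{k+1})$. For $0\leqslant j\leqslant d_k$, the projection $Q_{s_k+j}$ acts on this space as the $Q_j$ of the lemma. We may therefore regard $\Pi_k$ as a product of projections of $\ell^2$, with

$$\|\Pi_ku_k-u_{k+1}\|<2^{-k-2}. \tag{8}$$

Set $a_0=0$ and $b_0=u_1$. For positive numbers $\eta_0,\eta_1,\ldots$ to be chosen, define

$$\tilde h_i=\sum_{k\equiv i}\eta_kb_k+\sum_{k\equiv i-1}\eta_ka_k,\qquad\theta_k=\frac1{\eta_k}\sum_{l>k}\eta_l(\|a_l\|+\|b_l\|).$$

The congruences, and the indices of the three vectors $\tilde h_i$, are taken modulo $3$. Choosing the $\eta_k$ successively, we can make the $\theta_k$ smaller than any prescribed positive numbers.

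Since $a_l\perp u_{l+1}$, we have $Z_ka_l=0$ for $l<k$. We also have $Z_kb_l=0$ for $l<k-1$. The remaining earlier vector, $b_{k-1}$, occurs in neither $\tilde h_k$ nor $\tilde h_{k+1}$. Hence, for $k\geqslant1$,

$$\|\eta_k^{-1}Z_k\tilde h_k-b_k\|\leqslant\theta_k,\qquad\|\eta_k^{-1}Z_k\tilde h_{k+1}-a_k\|\leqslant\theta_k.$$

Likewise $\|\eta_0^{-1}Z_1\tilde h_0-u_1\|\leqslant\theta_0$.

For $x\neq0$, the projection $P_x$ depends continuously on $x$ and is unchanged by rescaling $x$. We can thus choose the $\eta_k$ so that $\theta_0\leqslant1/4$, and so that (8) still holds when $a_k$ and $b_k$ are replaced in $\Pi_k$ by the nonzero vectors $Z_k\tilde h_{k+1}$ and $Z_k\tilde h_k$. Multiplying all the $\eta_k$ by one small constant preserves these properties, and makes the Gram matrix $\Gamma$ of $\tilde h_0,\tilde h_1,\tilde h_2$ as small as we wish. Let $\Gamma$ act on $\operatorname{span}(e_1,e_2,e_3)$, and put

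$$h_i=(I-\Gamma)^{1/2}e_{i+1}+\tilde h_i\qquad(i=0,1,2).$$

These vectors are orthonormal, and $Z_kh_i=Z_k\tilde h_i$. If $\Gamma$ is small enough, $\langle e_1,h_0\rangle\geqslant\gamma$. We take $\mathscr E=\{h_0,h_1,h_2\}$.

Let $h$ be a unit vector and $Z$ an orthogonal projection with $Zh\ne0$. On the range of $Z$, the operator $ZP_hZ$ acts by $x\mapsto x-\langle x,Zh\rangle Zh$. Therefore

$$(ZP_hZ)^N\longrightarrow P_{Zh}Z\quad\text{in norm}. \tag{9}$$

All factors of the modified $\Pi_k$ preserve the range of $Z_k$, which contains $u_k$. By (9), there is a finite product $T_k$ of operators $P_\varphi Q_j$, with $\varphi\in\mathscr E\cup\{0\}$ and $j\geqslant s_k$, such that $\|T_ku_k-u_{k+1}\|<2^{-k-2}$.

The vector $Z_1y_0=-\langle e_1,h_0\rangle Z_1h_0$ is a nonzero multiple of a vector $y$ with $\|y-u_1\|\leqslant1/4$. As the $T_k$ are contractions,

$$\|T_k\cdots T_1y-u_{k+1}\|\leqslant1/2\qquad\text{for all }k.$$

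Define (7) by applying $Z_1$, then the factors of $T_1$, then those of $T_2$, and so on. Then $j_n\to\infty$, and the nonincreasing sequence $\|y_n\|$ is bounded away from zero.

*Type* (b). Now put $u_k=e_{k+1}$, $s_k=k$ and $Z_k=Q_k$, for $k\geqslant1$. Let $\Pi_k$ be a product of the form (5), for the pair $u_k,u_{k+1}$, which satisfies (8). Let $\mathscr E$ be the unit circle of the plane spanned by

$$e_1+\sum_{k\text{ odd}}\eta_ku_k\qquad\text{and}\qquad\sum_{k\text{ even}}\eta_ku_k,$$

and let $h_0$ be the first of these vectors, normalized. The image of the plane under $Z_k$ contains the two vectors

$$u_l+\sum_{i\geqslant1}\frac{\eta_{l+2i}}{\eta_l}u_{l+2i}\qquad(l=k,\ k+1).$$

If the $\eta_k$ are small and decrease fast enough, each $w_j$ in $\Pi_k$ can therefore be replaced by a nonzero vector $Z_kh$, with $h\in\mathscr E$, without destroying (8). We can also ensure that $\langle e_1,h_0\rangle\geqslant\gamma$, and that a multiple of $Z_1h_0$ is within $1/4$ of $u_1$. The argument from (9) onwards applies unchanged. ∎

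The projections $Q_j$ will be imitated by pure greedy steps in $\mathscr D^*$. Let $A$ be the convex hull of $\mathscr D^*\cup(-\mathscr D^*)$. Call a bounded set $K\subset\mathscr H$ *tame* if

$$\sup_{p\in K}\operatorname{dist}(p,SA)\longrightarrow0\qquad(S\to\infty).$$

Compact sets are tame, because $\mathscr D^*$ has dense span. Multiples of $A$ are tame, and so are finite sums of tame sets.

**LEMMA 3.2.** *Let $\mathscr D^*$ be attaining, $K$ tame and $\varepsilon>0$. There are an integer $N$ and $\sigma\in(0,\varepsilon]$ with the following property. If*

$$x=p+q,\qquad\|x\|\leqslant1,\qquad p\in K,\qquad\|q\|_*\leqslant2\sigma,$$

*then at most $N$ pure greedy steps in $\mathscr D^*$ transform $x$ into $q+r$, where $\|r\|\leqslant\varepsilon$ and $r\in K+NA$.*

*Proof.* Choose $S\geqslant1$ so that every $p\in K$ can be written $p=p'+p''$, with $p'\in SA$ and $\|p''\|\leqslant\varepsilon/2$. Choose $N$, and then $\sigma\in(0,\varepsilon]$, so that

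$$\sum_{n=0}^N(S+\sqrt n)^{-2}>16\,\varepsilon^{-4},\qquad2\sigma(S+\sqrt N)\leqslant\varepsilon^2/4.$$

Let $x_0=x,x_1,\ldots$ be pure greedy residuals. By (3), $\sum\|x_n\|_*^2\leqslant1$. Some $n\leqslant N$ therefore satisfies $\|x_n\|_*(S+\sqrt n)\leqslant\varepsilon^2/4$.

Put $r=x_n-q$. By the Cauchy–Schwarz inequality, $r-p=x_n-x\in\sqrt n\,A$. Thus $r\in K+NA$ and $r-p''\in(S+\sqrt n)A$. It follows that

$$\|r\|^2\leqslant(\|x_n\|_*+2\sigma)(S+\sqrt n)+\frac\varepsilon2\|r\|\leqslant\frac{\varepsilon^2}2+\frac\varepsilon2\|r\|,$$

which gives $\|r\|\leqslant\varepsilon$. ∎

*Proof of Theorem 2.1.* We may assume that $\|f\|=1$. As $\mathscr D^*$ is attaining, $\gamma:=\|f\|_*$ lies in $(0,1)$. Take $\mathscr E,h_0,j_n,\varphi_n,y_n$ from Proposition 3.1, and put $\varepsilon=\frac17\inf_n\|y_n\|\leqslant\frac17$.

Since $\mathscr D^*$ is not norming, there are unit vectors whose norms $\|\cdot\|_*$ tend to zero. They tend weakly to zero, so their projections on a fixed finite-dimensional subspace tend to zero in norm. The orthogonal complement of such a subspace thus contains unit vectors with arbitrarily small $\|\cdot\|_*$ (compare [1, Lemma 1]).

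*The embedding.* Write $k\prec n$ if $j_k<j_n$, or if $j_k=j_n$ and $k<n$. Each value of $j_n$ occurs only finitely often. We choose orthonormal vectors $v_i$, and parameters for each index $n\geqslant1$, in the following order: $v_1=f$, the indices with $j_n=1$ in increasing order, $v_2$, the indices with $j_n=2$, and so on.

At the index $n$, define

$$K_n=\{x\in\operatorname{span}(v_1,\ldots,v_{j_n}):\|x\|\leqslant2\}+\sum_{k\prec n}(K_k+N_kA),$$

$$\varepsilon_n=2^{-n}\min\big(\{\varepsilon\}\cup\{\sigma_k:k\prec n\}\big). \tag{10}$$

The set $K_n$ is tame and contains $0$. Let $N_n$ and $\sigma_n\leqslant\varepsilon_n$ be given by Lemma 3.2 for $K_n$ and $\varepsilon_n$.

When choosing $v_i$, $i\geqslant2$, we impose the finitely many conditions $\|v_i\|_*\leqslant2^{-i}\sigma_k$, for all $k$ with $j_k<i$. The isometry $V:\ell^2\to\mathscr H$ defined by $Ve_i=v_i$ then satisfies

$$\|VQ_{j_n}z\|_*\leqslant2\sum_{i>j_n}2^{-i}\sigma_n\leqslant\sigma_n\qquad(\|z\|\leqslant2). \tag{11}$$

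Our dictionary is $\mathscr D^*\cup V\mathscr E$.

*The sequence.* The first step uses $Vh_0$. It is admissible by the choice of $\gamma$, and it takes $f$ to $X_0=Vy_0$. We show by induction that finitely many admissible steps lead from $X_{n-1}$ to a vector

$$X_n=Vz_n+\sum_{k\in J_n}r_k,\qquad J_n\subset\{1,\ldots,n\}, \tag{12}$$

where

$$r_k\in K_k+N_kA,\qquad\|r_k\|\leqslant\varepsilon_k,\qquad\|z_n-y_n\|\leqslant5\sum_{k=1}^n\varepsilon_k. \tag{13}$$

For $n=0$, take $z_0=y_0$ and $J_0=\emptyset$. Suppose that (12) and (13) hold for $n-1$. Then $\|X_{n-1}\|\leqslant1$ and $\|z_{n-1}\|\leqslant2$. Write $X_{n-1}=p+q$, with

$$p=V(I-Q_{j_n})z_{n-1}+\sum_{k\in J_{n-1},\ k\prec n}r_k,$$

$$q=VQ_{j_n}z_{n-1}+\xi,\qquad\xi=\sum_{k\in J_{n-1},\ n\prec k}r_k.$$

By construction $p\in K_n$. From (10) we get $\|\xi\|\leqslant\sigma_n$, and then (11) gives $\|q\|_*\leqslant2\sigma_n$. Pure greedy steps in $\mathscr D^*$ are admissible, so Lemma 3.2 takes us to $X_n'=q+r_n$, with $r_n$ as in (13). Moreover,

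$$\|X_n'\|_*\leqslant3\varepsilon_n,\qquad\|X_n'-VQ_{j_n}z_{n-1}\|\leqslant2\varepsilon_n. \tag{14}$$

If $\varphi_n\neq0$ and the step with $V\varphi_n$ is admissible at $X_n'$, we make that step. Otherwise we make no step. In both cases the result is $X_n=X_n'-\beta V\varphi_n$, with

$$|\beta-\langle X_n',V\varphi_n\rangle|\leqslant3\varepsilon_n.$$

Put $z_n=Q_{j_n}z_{n-1}-\beta\varphi_n$ and $J_n=\{n\}\cup\{k\in J_{n-1}:n\prec k\}$. Then (12) holds. By (14),

$$\|z_n-P_{\varphi_n}Q_{j_n}z_{n-1}\|\leqslant5\varepsilon_n.$$

Since $P_{\varphi_n}Q_{j_n}$ is a contraction, (13) follows, and the induction is complete.

We conclude that $\|X_n\|\geqslant7\varepsilon-5\varepsilon-\varepsilon=\varepsilon$ for all $n$. Infinitely many steps are made: otherwise $X_n'=X_n$ would eventually be constant, and hence zero by (14). These steps form a divergent partially greedy sequence starting at $f$. ∎

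## 4. CONVERGENCE WITH ONE ADDITIONAL ATOM

Let $\{R_m\}$ be partially greedy in $\mathscr D^*\cup\{h\}$. Following Jones [6], we shall compare residuals at times when the step is small. The new difficulty is to control the accumulated coefficient of $h$. Put

$$\alpha_m=\langle R_m,h\rangle,\qquad c_m=-\sum_{k<m,\ g_k=h}\alpha_k.$$

All other steps use atoms of $\mathscr D^*$, and $\|R_p\|_*\leqslant\delta_p$. Thus, for every $p$ and all $k\leqslant l$,

$$\big|\langle R_p,R_l-R_k\rangle-\alpha_p(c_l-c_k)\big|\leqslant\delta_p\sum_{m=k}^{l-1}\delta_m. \tag{15}$$

Call an interval $[k,l]$, $k<l$, a *window* if $\delta_m\geqslant\max(\delta_k,\delta_l)$ for all $k<m<l$. Write

$$\Delta(k,l)=\|R_l-R_k\|^2,\qquad\Lambda(k,l)=\sum_{m=k}^l\delta_m^2.$$

If $[k,l]$ is a window and $\delta_p\leqslant\max(\delta_k,\delta_l)$, the right side of (15) is at most $\Lambda(k,l)$. The number $L=\|R_k\|^2-\|R_l\|^2$ lies in $[0,\Lambda(k,l)]$, and

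$$2\langle R_k,R_l-R_k\rangle=-\Delta(k,l)-L,\qquad2\langle R_l,R_l-R_k\rangle=\Delta(k,l)-L.$$

Taking $p=k$ and $p=l$ in (15), we obtain for every window

$$\begin{aligned}|\Delta(k,l)+2\alpha_k(c_l-c_k)|&\leqslant3\Lambda(k,l),\\|\Delta(k,l)-2\alpha_l(c_l-c_k)|&\leqslant3\Lambda(k,l).\end{aligned} \tag{16}$$

In particular,

$$(|\alpha_k|+|\alpha_l|)\,|c_l-c_k|\leqslant3\Lambda(k,l)\qquad\text{if }\alpha_k\alpha_l\geqslant0. \tag{17}$$

The next lemma removes the sign condition.

**LEMMA 4.1.** *Every window satisfies $\Delta(k,l)\leqslant39\Lambda(k,l)$ and $|\alpha_k(c_l-c_k)|\leqslant21\Lambda(k,l)$.*

*Proof.* Put $\Lambda=\Lambda(k,l)$, and let $[p,q]\subset[k,l]$ be a window with $\Delta(p,q)>9\Lambda$. By (16), both $-2\alpha_p(c_q-c_p)$ and $2\alpha_q(c_q-c_p)$ are within $3\Lambda$ of $\Delta(p,q)$. Hence

$$\alpha_p\alpha_q<0,\qquad\tfrac12\leqslant|\alpha_p/\alpha_q|\leqslant2. \tag{18}$$

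Also $q>p+1$, because $\Delta(p,p+1)=\delta_p^2\leqslant\Lambda$. Let $m$ minimize $\delta_m$ over $p<m<q$. Then $[p,m]$ and $[m,q]$ are windows, and $\delta_p,\delta_q\leqslant\delta_m$.

If $\alpha_p\alpha_m\geqslant0$, then (15), (17) and (18) give

$$\begin{aligned}\Delta(p,q)-\Delta(m,q)&=\|R_p\|^2-\|R_m\|^2+2\langle R_q,R_m-R_p\rangle\\&\leqslant3\Lambda(p,m)+2|\alpha_q|\,|c_m-c_p|\leqslant15\Lambda(p,m).\end{aligned}$$

In this case we discard $[p,m]$ and keep $[m,q]$. Otherwise $\alpha_m\alpha_q\geqslant0$, and in the same way

$$\Delta(p,q)-\Delta(p,m)=\|R_q\|^2-\|R_m\|^2-2\langle R_p,R_q-R_m\rangle\leqslant15\Lambda(m,q).$$

We then discard $[m,q]$ and keep $[p,m]$.

Start from $[k,l]$, and repeat this operation as long as the current window has $\Delta>9\Lambda$. The process stops because the windows get shorter. Each index belongs to at most two discarded windows, so $\Delta(k,l)\leqslant9\Lambda+15\cdot2\Lambda$. The second inequality follows from (16). ∎

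*Proof of Theorem 2.2.* Suppose that $\lambda=\lim\|R_m\|>0$. The $\delta_m$ are then positive and tend to zero. Put $m_1=1$, and let $m_{i+1}$ be the first index $m>m_i$ with $\delta_m<\delta_{m_i}$. Each $[m_i,m_{i+1}]$ is a window, and $\delta_{m_i}\leqslant\delta_m$ for all $m\leqslant m_i$.

For $n\leqslant m_i$, inequality (15) gives

$$\big|\|R_{m_i}\|^2-\langle R_{m_i},R_n\rangle-\alpha_{m_i}(c_{m_i}-c_n)\big|\leqslant\sum_{m\geqslant n}\delta_m^2.$$

Let $i\to\infty$ and then $n\to\infty$. Since $R_m\to0$ weakly, we get

$$\alpha_{m_i}c_{m_i}\longrightarrow\lambda^2. \tag{19}$$

For large $i$ we thus have $|\alpha_{m_i}|^{-1}\leqslant2\lambda^{-2}|c_{m_i}|$, and Lemma 4.1 yields

$$|c_{m_{i+1}}|\leqslant\big(1+42\lambda^{-2}\Lambda(m_i,m_{i+1})\big)|c_{m_i}|.$$

As $\sum_i\Lambda(m_i,m_{i+1})\leqslant2\|R_1\|^2$, the sequence $c_{m_i}$ is bounded. But $\alpha_{m_i}\to0$, which contradicts (19). ∎

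## 5. A CRITERION FOR SPARSE ATOMS

The sufficiency part of Theorem 2.3 adapts the convergence argument of [6, 12]. The counter-example again glues quarter turns, this time explicitly.

*Proof of Theorem 2.3.* (a) Suppose that $\|R_1\|=1$ and $\lambda>0$. For $0<t<1$, let $m=m(t)$ be the first index with $\delta_m\leqslant t$. As $t\to0$ we have $m(t)\to\infty$, so $\langle R_m,R_1\rangle\to0$. Since $\|R_m\|_*\leqslant t$, condition (4) gives, for all $t$ below some $t_0>0$,

$$\frac{\lambda^2}2\leqslant\langle R_m,R_m-R_1\rangle\leqslant C\omega(t)\sum_{k<m}\delta_k\leqslant C\omega(t)\sum_{k:\ \delta_k>t}\delta_k.$$

Dividing by $C\omega(t)$ and integrating, we find

$$\frac{\lambda^2}{2C}\int_0^{t_0}\frac{dt}{\omega(t)}\leqslant\sum_k\delta_k^2\leqslant1,$$

which contradicts the hypothesis.

(b) Fix a basis vector $e$. Choose disjoint sets of $4^k$ other basis vectors, for $k\geqslant1$, and let $u_k$ be $2^{-k}$ times the sum of the $k$th set. For a fixed $k$, put

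$$s=2^{-k},\qquad n_k=1+\Big\lceil\frac1{s\,\omega(s)}\Big\rceil,\qquad\phi=\frac\pi{2n_k},\qquad x_j=\cos(j\phi)u_k+\sin(j\phi)u_{k+1}.$$

Every $w\in\operatorname{span}(u_k,u_{k+1})$ satisfies

$$\|w\|_*\leqslant s\|w\|,\qquad\|w\|_{\ell^1}\leqslant3\|w\|/s. \tag{20}$$

For $0\leqslant j<n_k$, define

$$\hat y=\sqrt{1-s^2}\,x_{j+1}+se,\qquad y=\langle x_j,\hat y\rangle\hat y,\qquad g_{k,j}=\frac{x_j-y}{\|x_j-y\|}.$$

Since $g_{k,j}\perp y$, the step with $g_{k,j}$ takes $x_j$ to $y$. It is admissible because

$$\|x_j-y\|^2=1-(1-s^2)\cos^2\phi\geqslant s^2\geqslant\|x_j\|_*^2.$$

Next, $\|\hat y\|_*=s=\langle\hat y,e\rangle$. The step with $e$ is therefore admissible at $y$, and it leads to $(1-s^2)\cos\phi\;x_{j+1}$.

Admissibility is invariant under scaling. So $2n_k$ admissible steps take $u_k$ to $\kappa_ku_{k+1}$, where $\kappa_k=((1-s^2)\cos\phi)^{n_k}$ and

$$-\log\kappa_k=\mathcal O\big(4^{-k}n_k+1/n_k\big)=\mathcal O\big(2^{-k}/\omega(2^{-k})\big).$$

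These numbers are summable because $\int_0^1dt/\omega(t)<\infty$. Hence $\prod_k\kappa_k>0$. Starting from $u_1$, we obtain a divergent partially greedy sequence in $\mathscr D=\mathscr D^*\cup\{g_{k,j}\}_{k,j}$.

It remains to check (4). The assumptions on $\omega$ give $t\leqslant\omega(t)$ and $\omega(s)\min(1,t/s)\leqslant\omega(t)$. The first inequality settles the basis vectors. For the other atoms, write $g_{k,j}=\beta e+w$, with $|\beta|\leqslant1$ and $w\in\operatorname{span}(u_k,u_{k+1})$. Then

$$\|w\|\leqslant\frac{\|x_j-(1-s^2)\cos\phi\;x_{j+1}\|}s\leqslant\frac{\sin\phi+s^2}s\leqslant3\omega(s). \tag{21}$$

If $\|x\|\leqslant1$ and $t=\|x\|_*$, then (20) and (21) yield

$$|\langle x,g_{k,j}\rangle|\leqslant t+9\omega(s)\min(1,t/s)\leqslant10\,\omega(t).\qquad∎$$

**COROLLARY 5.1.** *Let $\mathscr D^*$ be the canonical basis of $\ell^2$. If $\mathscr D\supset\mathscr D^*$ is bounded in weak $\ell^1$, all partially greedy sequences converge. There is a dictionary $\mathscr D\supset\mathscr D^*$, bounded in $\ell^p$ for every $p>1$, which admits a divergent one.*

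*Proof.* Boundedness in weak $\ell^1$ means that the $n$th largest coefficient of each atom, in absolute value, is at most $C/n$. Let $\|x\|\leqslant1$ and $t=\|x\|_*>0$. Separating the $N=\lceil t^{-2}\rceil$ largest coefficients of $g$ from the others, we get

$$|\langle x,g\rangle|\leqslant Ct(1+\log N)+CN^{-1/2}.$$

Theorem 2.3(a) therefore applies with $\omega(t)=t\log(e/t)$.

For the second assertion, use the construction above with $\omega(t)=\frac14t\log^2(e^2/t)$. The vector $w$ in (21) has at most $5\cdot4^k$ nonzero coordinates. For $1<p\leqslant2$, Hölder's inequality gives $\|w\|_{\ell^p}=\mathcal O(k^24^{k(1/p-1)})$, which is bounded in $k$. For $p>2$, every unit vector of $\ell^2$ has $\ell^p$ norm at most $1$. ∎

## 6. CONCLUSION

The divergence found in [3] requires very little redundancy. For an attaining dictionary in a real Hilbert space, either every partially greedy sequence converges exponentially in every enlargement, or three additional atoms already allow divergence. In the second case, the smallest possible dimension of the span of the additional atoms is exactly two.

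We have not decided whether two additional atoms can be enough. The gluing in Proposition 3.1 needs a third atom, while Lemma 4.1 relies on the sign of a single inner product. Our divergent sequences also use a specially designed admissible choice of atoms. They do not settle the behaviour of a fixed local search rule, such as the one for Gaussian chirps discussed in [3].
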